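# On the Undecidability of Interpolation for Lipschitz Monotone and Relaxed Cocoercive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which finite sets of values can be taken by a $\nu$-Lipschitz, relaxed $(\delta,r)$-cocoercive mapping, where $\delta\ge0$ and $|r-\delta\nu^2|<\nu$. This range includes the Lipschitz monotone mappings. For any fixed algebraic parameters in the range, we prove that the question is undecidable, already for 1766 points in $\mathbb R^{208}$. It is also undecidable whether the fixed points of a given explicit scheme with auxiliary variables always solve $Bu=0$. For all real parameters in the range, interpolation at this size has no exact semialgebraic description, and hence no exact semidefinite description.

## 1. Introduction and Preliminaries

In what follows, $H$ is a real Hilbert space and $F(T)$ is the fixed point set of a mapping $T$. Fix $\delta\ge0$, $r\in\mathbb R$ and $\nu>0$. We use two conditions on a mapping $B:H\to H$.

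(1) $B$ is *$\nu$-Lipschitz* if
$$\|Bx-By\|\le\nu\|x-y\|,\quad\forall x,y\in H.\tag{1.1}$$

(2) $B$ is *relaxed $(\delta,r)$-cocoercive* if
$$\langle Bx-By,x-y\rangle\ge-\delta\|Bx-By\|^2+r\|x-y\|^2,\quad\forall x,y\in H.\tag{1.2}$$

Let $\mathcal C(H)$ be the class of mappings satisfying both. For $\delta=r=0$, it consists of the $\nu$-Lipschitz monotone mappings.

This class is a standard setting for the inclusion $0\in Bu+Mu$ with $M$ maximal monotone. Li and Wu [1] obtained the following result.

**Theorem LW.** *Let $B\in\mathcal C(H)$ with $r>\delta\nu^2>0$, let $M$ be maximal monotone, and let $S$ be a $k$-strict pseudocontraction with $\Omega=F(S)\cap(B+M)^{-1}(0)\ne\emptyset$. For $0<\lambda<2(r-\delta\nu^2)/\nu^2$ and $0<\tau<1$, put*
$$D=\tau\big(kI+(1-k)S\big)+(1-\tau)(I+\lambda M)^{-1}(I-\lambda B).$$
*Let $f$ be an $\alpha$-contraction, and let $A$ be bounded, self-adjoint and strongly positive with coefficient $\bar\gamma>\gamma\alpha>0$. If $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\beta_n\in[a,b]\subset(0,1)$, then*
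$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+[(1-\beta_n)I-\alpha_nA]Dx_n$$
*converges strongly to a point of $\Omega$.*

Two steps of the proof are that $I-\lambda B$ is nonexpansive and that $F(D)=\Omega$. Each involves only finitely many values of $B$ at a time, and each new scheme calls for new statements of this kind. One would therefore like to know exactly what (1.1) and (1.2) say about finitely many values.

Call a list $(\xi_i,u_i)_{i=1}^n$ in $H\times H$ a *table*. It is *extendable* if some $B\in\mathcal C(H)$ satisfies $B\xi_i=u_i$ for all $i$. For condition (1.1) alone, the answer is Kirszbraun's theorem [2].

**Theorem K.** *A table is the restriction of a $\nu$-Lipschitz mapping of $H$ if and only if $\|u_i-u_j\|\le\nu\|\xi_i-\xi_j\|$ for all $i,j$.*

Interpolation theorems of this kind are the basis of performance estimation [3, 4], which expresses the worst case of finitely many steps of a method as a semidefinite program. They also underlie automatic searches for Lyapunov functions [5] and cycles [6].

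Ryu, Taylor, Bergeling and Giselsson [7] showed that pairwise inequalities no longer suffice when monotonicity and Lipschitz continuity are imposed together. Rubbens, Hendrickx and Taylor [8] developed a procedure that strengthens such inequalities by considering additional points. These works raise the question of finding exact conditions.

In this paper, we show that no decidable or semialgebraic conditions exist when
$$|r-\delta\nu^2|<\nu.\tag{1.3}$$
This covers the monotone case and every nontrivial case of Theorem LW. Indeed, for $r\ge\delta\nu^2+\nu$ the class contains at most the translates of $\nu I$.

The proof uses the bi-convex sets of Aumann and Hart [9]. Equality in either (1.1) or (1.2) can determine $B$ along a segment. We arrange for the two kinds of segment to generate one another and so to compute products of matrices. The harder part is to construct an extension whenever this computation produces no contradiction. Undecidability of convex invariants has been studied in program verification, for example in [10], but we use no result from that literature.

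We need one definition and four lemmas.

*Definition 1.1* (see [9]). A subset $Z$ of a product $X\times Y$ of Euclidean spaces is *bi-convex* if all its sections $\{x:(x,y)\in Z\}$ and $\{y:(x,y)\in Z\}$ are convex.

**Lemma 1.2** (see [11]). *If $G:H\to H$ is continuous and monotone, then $G^{-1}(a)$ is convex for each $a\in H$.*

A set is *semialgebraic* if it is a finite Boolean combination of sets given by real polynomial inequalities.

**Lemma 1.3** (Tarski–Seidenberg; see [12]). *A set defined from polynomial inequalities by Boolean operations and quantifiers over $\mathbb R$ is semialgebraic. The truth of such sentences with algebraic coefficients is decidable.*

Let $b_1,\dots,b_7$ be the standard basis of $\mathbb R^7$. A *family* will mean seven real $7\times7$ matrices $R_1,\dots,R_7$ with $\|R_i\|\le1$ and $R_ib_7=0$. It is *nonnegative* if every vector $R_{i_m}\cdots R_{i_1}b_1$ has nonnegative last coordinate. The next lemma uses the usual matrix encoding of Post's correspondence problem; compare [13, 14].

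**Lemma 1.4.** *No algorithm decides whether a rational family is nonnegative.*

*Proof.* Post's correspondence problem is undecidable for seven pairs of words $(U_i,V_i)$ [15], and we may use the alphabet $\{1,2\}$. Let $[U]$ be the integer with base-three expansion $U$. Distinct words give distinct integers. Put
$$a'=3^{|U_i|}a+[U_i],\qquad c'=3^{|V_i|}c+[V_i].$$
There is an integer matrix with zero last column that sends $(1,a,c,a^2,ac,c^2,t)$ to
$$\big(1,\ a',\ c',\ a'^2,\ a'c',\ c'^2,\ (a'-c')^2-1\big).$$
Divide it by a large positive integer to obtain $R_i$. For a nonempty sequence of indices, the last coordinate of $R_{i_m}\cdots R_{i_1}b_1$ is negative exactly when $U_{i_1}\cdots U_{i_m}=V_{i_1}\cdots V_{i_m}$. □

**Lemma 1.5.** *Let $\rho$ be $L$-Lipschitz on the ball $\|\xi\|\le100$ of $X\times Y$, convex in $x$, and such that $0\le\rho\le L$. Then there is a $C^2$ function $g$ on $\|\xi\|<99$ with*
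$$\|\nabla g\|\le C\rho^3,\qquad\|D^2g\|\le C\rho^2,\qquad D_x^2g\ge c\rho^4I,\tag{1.4}$$
*where $c,C>0$ depend only on $L$ and the dimension.*

*Proof.* For $0<t\le1$, let $\rho_t$ be the convolution of $\rho$ with a standard nonnegative mollifier of radius $t$. It is convex in $x$, and
$$|\rho_t-\rho|\le Lt,\qquad\|\nabla\rho_t\|\le L,\qquad\|D^2\rho_t\|\le C/t.$$
Put $K=L+10^4$. Choose a smooth convex function $\Theta$ that vanishes on $(-\infty,K]$ and has derivative $1$ on $[K+1,\infty)$. Define
$$u_t=\frac{\rho_t}{t}+\|x\|^2,\qquad g=\int_0^1t^3\,\Theta(u_t)\,dt.$$
The gradient and Hessian of the integrand are bounded by $Ct^2$ and $Ct$, so $g$ is $C^2$. Both vanish at $\xi$ when $t\ge\rho(\xi)$, because then $u_t(\xi)<K$. This gives the first two estimates.

Every integrand is convex in $x$. For $t\le\rho(\xi)/(K+L+1)$, we have $u_t(\xi)\ge K+1$, so $D_x^2\Theta(u_t)\ge2I$ at $\xi$. Integration over these $t$ gives the third estimate. □

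## 2. Main Results

**Theorem 2.1.** *Let $\delta\ge0$, $\nu>0$ and $r$ satisfy (1.3). Put $d=208$ and $n=1766$.*

(a) *If $\delta,r,\nu$ are algebraic, no algorithm decides whether a table of $n$ pairs in $\mathbb R^d\times\mathbb R^d$ with algebraic entries is extendable. For $\delta=r=0$ and $\nu=1$, rational entries suffice.*

(b) *There is a table of this size, with entries polynomial in $\theta\in(0,1)$, which is extendable if and only if $\theta\in\{2^{-1/m}:m=1,2,\dots\}$.*

*Proof.* Replacing $(B,\delta,r)$ by $(B/\nu,\delta\nu,r/\nu)$, we may assume that $\nu=1$. By (1.3), the polynomial $\delta t^2+t-r$ is negative at $-1$ and positive at $1$. Let $\mu\in(-1,1)$ be its root. The polynomial equals $(t-\mu)(\delta t+1+\delta\mu)$, so
$$1+\delta\mu>\delta,\qquad1+2\delta\mu>0.\tag{2.1}$$
For all vectors $h,u$, we have
$$\begin{aligned}\langle u,h\rangle+\delta\|u\|^2-r\|h\|^2&=\langle u-\mu h,\ (1+\delta\mu)h+\delta u\rangle\\&=(1+2\delta\mu)\langle u-\mu h,h\rangle+\delta\|u-\mu h\|^2.\end{aligned}\tag{2.2}$$

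We shall associate with each family a table that is extendable exactly when the family is nonnegative. Below, the positive constants $c,C$ depend at most on $\mu$. **They never depend on the family.** We write $\asymp$ for comparability up to such constants.

**Step 1. The table.** Given a family, add the matrices $R_8=b_7b_7^T$ and $R_9=2I$. Form a directed graph from nine triangles with a common vertex $0$:
$$0\xrightarrow{e_{i1}}(i,1)\xrightarrow{e_{i2}}(i,2)\xrightarrow{e_{i3}}0,\qquad1\le i\le9.$$
It has 19 vertices and 27 edges. Put $W_e=2R_i$ for $e=e_{i1}$, and $W_e=2I$ for the other edges. Thus $\|W_e\|\le4$.

Let $X=(\mathbb R^7)^{27}$, with one block $x_e$ for each edge, and let $\iota_e:\mathbb R^7\to X$ be the inclusion of that block. Let $Y=\mathbb R^{19}$, with one standard basis vector $y_j$ for each vertex. For an edge $e$ from $j$ to $j'$, put
$$z_e=2y_{j'}-y_j,\qquad I_e=[y_j,z_e].$$
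The midpoint of $I_e$ is $y_{j'}$.

In $X\times Y=\mathbb R^d$, let $P$ be the following list of points, where $1\le k\le7$:
$$\begin{aligned}&\big(\pm6(\iota_{e'}W_eb_k-\iota_eb_k),\ y_j\big)&&\text{if $e$ enters $j$ and $e'$ leaves $j$},\\&(\pm12\,\iota_eb_k,\ z_e)&&\text{for every edge }e,\\&(\iota_{e_{93}}b_1,\ y_0).\end{aligned}\tag{2.3}$$
It has $14\cdot99+14\cdot27+1=n-1$ entries, all of norm less than $30$. Define
$$\xi_*=(-\iota_{e_{93}}b_7,\ y_0),\qquad Q(x,y)=(\mu x,y).$$
The table consists of the pairs
$$(\xi,Q\xi)\quad(\xi\in P),\qquad(\xi_*,\,Q\xi_*+w).\tag{2.4}$$
Here $w\ne0$ is a small rational vector, depending only on $\mu$, which will be chosen in Step 4.

**Step 2. A family that is not nonnegative forces the value at $\xi_*$.** Suppose that the family is not nonnegative. Let $H$ be any Hilbert space, $B\in\mathcal C(H)$ and $u,v\in H$, and let $L:\mathbb R^d\to H$ be linear. Set
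$$Z=\{\xi\in\mathbb R^d:B(u+L\xi)=v+LQ\xi\}.$$
We claim that
$$P\subset Z\quad\Longrightarrow\quad\xi_*\in Z.\tag{2.5}$$

First, we show that $Z$ is bi-convex. The mapping $I-B$ is continuous and monotone, so its level sets are convex by Lemma 1.2.

By (2.1) and the contraction principle, $\Phi=(1+\delta\mu)I+\delta B$ is a homeomorphism of $H$. By (2.2), $G=(B-\mu I)\Phi^{-1}$ is continuous and monotone. On the level set $\{p:Bp-\mu p=a\}$, we have $\Phi p=(1+2\delta\mu)p+\delta a$. This level set is therefore an affine image of $G^{-1}(a)$, and is convex.

For $\xi=(x,y)$, membership in $Z$ is equivalent to each of the equations
$$\begin{aligned}(B-\mu I)(u+L\xi)&=v-\mu u+(1-\mu)L(0,y),\\(I-B)(u+L\xi)&=u-v+(1-\mu)L(x,0).\end{aligned}$$
The first gives convexity for fixed $y$, and the second for fixed $x$.

Now assume that $P\subset Z$. Let $e$ enter $j$, and let $e'$ go from $j$ to $j'$. For $a\in\mathbb R^7$ with $\|a\|\le2$, we have
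$$(\iota_ea,y_j)\in Z\quad\Longrightarrow\quad\big(\tfrac12\iota_{e'}W_ea,\ y_{j'}\big)\in Z.\tag{2.6}$$
Indeed, $\|a\|_1<6$, so the first line of (2.3) gives $(\iota_{e'}W_ea-\iota_ea,y_j)\in Z$. Taking a midpoint in $X$ gives $(\frac12\iota_{e'}W_ea,y_j)\in Z$. Since $\|\frac12W_ea\|_1<12$, the second line of (2.3) gives $(\frac12\iota_{e'}W_ea,z_{e'})\in Z$. A midpoint in $Y$ now yields (2.6).

Apply (2.6) three times around the $i$th triangle. If $e$ enters $0$ and $\|a\|\le1$, we obtain
$$(\iota_ea,y_0)\in Z\quad\Longrightarrow\quad(\iota_{e_{i3}}R_ia,\ y_0)\in Z.$$
Start from the last point in (2.3) and follow a product that gives a negative last coordinate. All the resulting vectors have norm at most one. Then $R_8$ produces $-tb_7$ with $0<t\le1$. One or more applications of $R_9$ give $(-t'\iota_{e_{93}}b_7,y_0)\in Z$ with $1\le t'\le2$. Since also $(0,y_0)\in Z$, we conclude that $\xi_*\in Z$.

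This proves (2.5). In particular, the table (2.4) is not extendable.

**Step 3. Two comparable functions for a nonnegative family.** From here through Step 4, the family is nonnegative. Let $K$ be the closed convex cone generated by $b_1$, $b_7$ and all vectors $R_{i_m}\cdots R_{i_1}b_1$ with indices at most $7$. Its elements have nonnegative last coordinate, and $W_eK\subset K$ for every $e$. Hence $d_K=\operatorname{dist}(\cdot,K)$ satisfies
$$d_K(W_ea)\le4d_K(a),\qquad d_K(-2b_7)\ge2.\tag{2.7}$$
For each vertex $j$, put
$$\ell_j(x)=\sum_{e\text{ leaves }j}x_e+\sum_{e\text{ enters }j}W_ex_e,\qquad\chi_j(y)=(1-\|y-y_j\|_\infty)_+.$$
Define
$$\rho(x,y)=\sum_e\|x_e\|\operatorname{dist}(y,I_e)+\sum_j\chi_j(y)\,d_K(\ell_j(x)).\tag{2.8}$$
This function is nonnegative, and it is convex and positively homogeneous in $x$. On each bounded set it is bounded and Lipschitz, uniformly in the family. We have $\chi_j(y_j)=1$, while $\chi_j$ vanishes at the other $y_{j'}$ and at every $z_e$. Substitution gives
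$$\rho=0\text{ on }P\cup\{0\},\qquad\rho(\xi_*)\ge2.\tag{2.9}$$

Next, we show that for each $x$ there is a convex function $\psi_x$ on $Y$ with
$$\rho(x,\cdot)\asymp\psi_x.\tag{2.10}$$
The case $x=0$ is trivial. By homogeneity, we may assume that a largest block $x_e$ has norm one. Then $\rho(x,\cdot)$ is $C$-Lipschitz and is at least $\operatorname{dist}(\cdot,I_e)$. Let $e$ go from $j$ to $j'$, and put
$$y(s)=(1-s)y_j+sy_{j'},\qquad\varphi(s)=\rho(x,y(s)),\qquad0\le s\le2.$$

Along this segment, $\chi_j=(1-s)_+$ and $\chi_{j'}=1-|s-1|$, and the other weights vanish. For $e'\ne e$, the lines through $I_e$ and $I_{e'}$ are distinct and can meet only at a common vertex. Thus $\operatorname{dist}(y(s),I_{e'})$ is either positive on $[0,2]$, or comparable to $|s-s_0|$ for some $s_0\in\{0,1\}$. Each term of (2.8) is therefore comparable to its piecewise affine interpolant at $0,1,2$. Consequently,
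$$\varphi(s)\asymp\varphi(0)(1-s)_++\varphi(1)(1-|s-1|)+\varphi(2)(s-1)_+.\tag{2.11}$$

Put $\sigma=\sum_{e'\ne e}\|x_{e'}\|$. The point $z_e$ lies on no other segment. Using this and (2.7), we get
$$\varphi(2)\ge c\sigma,\qquad\varphi(0)\ge d_K(x_e)-4\sigma,\qquad\varphi(1)\le4d_K(x_e)+C\sigma.$$
Hence $\varphi(1)\le C(\varphi(0)+\varphi(2))$. Multiplying the middle term of (2.11) by a small fixed constant therefore gives a convex function $\widehat\varphi\asymp\varphi$. Set
$$\psi_x(y)=\min_{0\le s\le2}\big\{\widehat\varphi(s)+\|y-y(s)\|\big\}.$$
This function is convex, and the Lipschitz bound gives $\rho(x,y)\le C\psi_x(y)$. Choosing $y(s)$ nearest to $y$ gives
$$\psi_x(y)\le C\big(\rho(x,y)+\operatorname{dist}(y,I_e)\big)\le C\rho(x,y).$$
This proves (2.10).

For $\|x\|\le100$ and $\|y\|\le200$, let $\widetilde\rho(x,y)$ be the infimum of $\sum_it_i\rho(x,v_i)$ over all convex combinations $y=\sum_it_iv_i$ with $\|v_i\|\le200$. By (2.10),
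$$c\rho\le\widetilde\rho\le\rho.\tag{2.12}$$
The function $\widetilde\rho$ is $C$-Lipschitz in $x$, being an infimum of such functions. It is convex and bounded in $y$, and so is $C$-Lipschitz in $y$ on $\|y\|\le100$.

**Step 4. The extension.** Apply Lemma 1.5 to $\rho$ to obtain $g_1$. Apply it to $\widetilde\rho$, with $x$ and $y$ interchanged, to obtain $g_2$. Put
$$g_0(\xi)=\tfrac12(\|\xi\|-30)_+^2.$$
Almost everywhere $0\le D^2g_0\le I$, and $D^2g_0\ge\frac12I$ for $\|\xi\|\ge60$. Fix a smooth function $\zeta$ equal to $1$ on $\|\xi\|\le60$ and to $0$ on $\|\xi\|\ge90$. Define a Lipschitz mapping of $\mathbb R^d$ by
$$N=\zeta\,(\nabla_xg_1,-\nabla_yg_2)+\Lambda\,(\nabla_xg_0,-\nabla_yg_0).\tag{2.13}$$
The derivative of the first summand is bounded by a constant $C_0$, and we take $\Lambda=2(C_0+1)$. By (1.4), (2.9) and (2.12), $N$ vanishes on $P\cup\{0\}$.

At a point with $\|\xi\|\ne30$, write $E=DN(\xi)$. For $h\in X$ and $k\in Y$, viewed as vectors of $\mathbb R^d$, put
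$$p=\langle Eh,h\rangle,\qquad q=-\langle Ek,k\rangle.$$
We claim that $\|E\|\le C$, that $p,q\ge0$, and that
$$\|Eh\|+\|E^Th\|\le C\sqrt p,\qquad\|Ek\|+\|E^Tk\|\le C\sqrt q.\tag{2.14}$$
The bound on $E$ is immediate. For $\|\xi\|\ge60$, the choice of $\Lambda$ gives $p\ge\|h\|^2$ and $q\ge\|k\|^2$, which suffices. For $\|\xi\|<60$, write $E_0=D^2g_0(\xi)$. By (1.4) and (2.12),
$$p\ge c\rho^4\|h\|^2+\Lambda\langle E_0h,h\rangle,\qquad q\ge c\rho^4\|k\|^2+\Lambda\langle E_0k,k\rangle.\tag{2.15}$$
For $z=h$ or $z=k$, we also have
$$\|Ez\|+\|E^Tz\|\le C\rho^2\|z\|+2\Lambda\|E_0z\|,\qquad\|E_0z\|^2\le\langle E_0z,z\rangle.$$
These estimates prove (2.14).

Let $v=h+k$ and $T=Q+\varepsilon E$. By (2.14),
$$\begin{aligned}\langle(T-\mu I)v,v\rangle&=(1-\mu)\|k\|^2+\varepsilon\big(p-q+\langle Eh+E^Th,k\rangle\big)\\&\ge(1-\mu-C\varepsilon)\|k\|^2+\varepsilon p-C\varepsilon\sqrt p\,\|k\|,\end{aligned}$$
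and
$$\begin{aligned}\|v\|^2-\|Tv\|^2&=(1-\mu^2)\|h\|^2+2\varepsilon\big(q-\mu p-\langle\mu Ek+E^Tk,h\rangle\big)-\varepsilon^2\|Ev\|^2\\&\ge(1-\mu^2-C\varepsilon)\|h\|^2+(2\varepsilon-C\varepsilon^2)q-C\varepsilon\sqrt q\,\|h\|\end{aligned}$$
for $0<\varepsilon\le1$. By Young's inequality, we can fix $\varepsilon>0$, depending only on $\mu$, so that
$$\begin{aligned}\langle(T-\mu I)v,v\rangle&\ge\tfrac12(1-\mu)\|k\|^2+\tfrac12\varepsilon p,\\\|v\|^2-\|Tv\|^2&\ge\tfrac12(1-\mu^2)\|h\|^2+\varepsilon q.\end{aligned}\tag{2.16}$$

By (2.9) and the uniform Lipschitz bound, $\rho\ge1$ on a ball about $\xi_*$ of fixed radius $s_0\in(0,1)$. This ball misses $P\cup\{0\}$. On it, (2.15) shows that both right sides of (2.16) are at least $c\|v\|^2$. We can therefore fix a rational $w\ne0$, independently of the family, so small that
$$B\xi=Q\xi+\varepsilon N(\xi)+\Big(1-\frac{\|\xi-\xi_*\|}{s_0}\Big)_+w\tag{2.17}$$
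satisfies, almost everywhere and for all $v$,
$$\langle DB(\xi)v,v\rangle\ge\mu\|v\|^2,\qquad\|DB(\xi)v\|\le\|v\|.$$
Both conditions are convex in the derivative. Mollifying and integrating along segments shows that $B$ is nonexpansive and $B-\mu I$ is monotone. By (2.2), $B\in\mathcal C(\mathbb R^d)$. This mapping extends (2.4), and $B0=0$.

**Step 5. Conclusion.** The table (2.4) is extendable exactly when the family is nonnegative. Since $w$ is fixed, the table is computable from a rational family whenever $\mu$ is algebraic. Lemma 1.4 gives (a). For $\delta=r=0$, we have $\mu=0$ and the table is rational.

For (b), take $R_4=\dots=R_7=0$ and
$$\begin{aligned}R_1a&=\tfrac12a_1(b_2+b_3+b_4),\\R_2a&=a_2b_2+\theta a_3b_3+\theta^2a_4b_4,\\R_3a&=\tfrac12\Big(a_4-\tfrac{1+\theta}2a_3+\tfrac\theta4a_2\Big)b_7.\end{aligned}$$
These matrices form a family. The only products that can give a nonzero last coordinate are
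$$R_3R_2^mR_1b_1=\tfrac14\big(\theta^m-\tfrac12\big)\big(\theta^m-\tfrac\theta2\big)b_7,\qquad m\ge0.$$
Exactly one power of $\theta$ lies in $(\theta/2,1/2]$. The family is nonnegative precisely when that power equals $1/2$. This proves (b). □

We now return to iterative methods, already for $M=0$. A *scheme with $m$ variables* is a pair of $m\times m$ matrices $(a_{ij})$ and $(c_{ij})$ with algebraic entries. It defines $D_B:H^m\to H^m$ by
$$(D_B\mathbf x)_i=\sum_{j=1}^m(a_{ij}x_j+c_{ij}Bx_j).$$
Call the scheme *sound* if $\mathbf x\in F(D_B)$ implies $Bx_1=0$, for every $H$ and every $B\in\mathcal C(H)$. Equivalently, whenever its iterates converge strongly, the first component of the limit is a solution. This corresponds to the inclusion $F(D)\subset\Omega$ in Theorem LW.

**Theorem 2.2.** *Let $\delta\ge0$, $\nu>0$ and $r$ be algebraic and satisfy (1.3). No algorithm decides whether a scheme with $3532$ variables is sound. This remains true for schemes in which every zero of $B$ is the first component of a fixed point.*

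*Proof.* Again let $\nu=1$. Given a rational family, list $P$ as $\xi_1,\dots,\xi_{n-1}$ and put $\xi_n=\xi_*$. Take as variables $u,p_1,\dots,p_n\in H$ and the $d$ columns of a linear map $L:\mathbb R^d\to H$. Consider the $2n$ equations
$$\begin{aligned}p_i&=u+L\xi_i&&(1\le i\le n),\\Bp_i&=Bu+LQ\xi_i&&(1\le i<n),\\Bp_n&=2Bu+LQ\xi_*.\end{aligned}\tag{2.18}$$
Add unused variables to reach $2n=3532$ in all, keeping $u$ first. Let $D_B$ be the identity plus the vector of residuals of (2.18). Its fixed points are the solutions of (2.18). If $Bu=0$, then $L=0$ and $p_i=u$ give a solution.

If the family is not nonnegative, (2.5) with $v=Bu$ shows that each solution satisfies $Bp_n=Bu+LQ\xi_*$. Hence $Bu=0$, and the scheme is sound.

If the family is nonnegative, take $B$ from (2.17) and put $B'=B+w\in\mathcal C(\mathbb R^d)$. Then $u=0$, $L=I$ and $p_i=\xi_i$ solve (2.18) for $B'$, although $B'u=w\ne0$. The scheme is not sound.

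The result follows from Lemma 1.4. □

Theorem 2.1(b) has the following consequence, which needs no algebraicity assumption.

**Corollary 2.3.** *Let $\delta\ge0$, $\nu>0$ and $r$ satisfy (1.3), and let $d=208$, $n=1766$.*

(i) *The extendable tables of $n$ pairs in $\mathbb R^d\times\mathbb R^d$ do not form a semialgebraic set.*

(ii) *The Gram matrices of the lists $(x_1,\dots,x_n,Bx_1,\dots,Bx_n)$, over all $H$, all $B\in\mathcal C(H)$ and all $x_i\in H$, do not form a semialgebraic set. In particular, no finite system of linear matrix inequalities describes them, even with auxiliary variables.*

(iii) *For every $m$, there is a nonextendable table of this size that can be continued to any $m$ further points of $\mathbb R^d$ without violating (1.1) or (1.2).*

*Proof.* A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. Thus (i) follows from Theorem 2.1(b).

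The points of $P$ span $\mathbb R^d$. If the Gram matrix of (2.4) is realized in some $H$, the realization is therefore the image of (2.4) under a linear isometry $L$. Since $Lw\ne0$, (2.5) shows that the family is nonnegative. The converse holds by Step 4. The polynomial curve in Theorem 2.1(b) therefore proves (ii), with the last assertion following from Lemma 1.3.

For fixed $m$, the continuation property in (iii) defines a semialgebraic set by Lemma 1.3. This set contains all extendable tables, and by (i) it contains others. □

*Remark 2.4.* The results compare with earlier work as follows.

(1) It was shown in [7] that pairwise inequalities are insufficient. Corollary 2.3 excludes every semialgebraic replacement at the stated size. This includes any condition obtained from finitely many rounds of adding points, as in [8].

(2) The obstruction comes from imposing both hypotheses. Under (1.1) alone, Theorem K and Lemma 1.3 decide both extendability and soundness, since finitely many vectors span a space of bounded dimension.

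(3) Steps 2 and 3 also show that membership in the bi-convex hull of a finite rational subset of $\mathbb R^{189}\times\mathbb R^{19}$ is undecidable. For a nonnegative family, $\{\rho=0\}$ is bi-convex, contains $P$ and misses $\xi_*$.

(4) The results concern exact answers, and the sizes have not been optimized. They do not exclude exact conditions for a few points, approximate calculations, or a sharp analysis of a particular method.
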